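# On the Price of Satisficing in Networks with a Given Response to Travel Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** When drivers accept any path that takes at most $1+\kappa$ times as long as a shortest one, the total travel time can exceed that of the perfectly rational user equilibrium (PRUE). The worst ratio is called the price of satisficing. We ask how large this price can be, given the *response curve* of the network, which records the PRUE travel time as all demands are scaled by a common factor. We give an upper bound in terms of this curve for each of three classes of travel time functions, and we match it for every continuous curve that the class allows. For separable polynomials of bounded degree with nonnegative coefficients, the bound is approached by networks with one origin-destination pair whose curves converge to the given one. For separable nondecreasing functions, it is approached by such networks with exactly the given curve. For monotone, possibly asymmetric functions, it is attained on two parallel arcs. As a consequence, with monotone travel times, the total travel time of every satisficing equilibrium lies between the PRUE values for demands scaled by $1+\kappa\pm\sqrt{\kappa(1+\kappa)}$, and neither factor can be improved.

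**Keywords:** bounded rationality; satisficing; user equilibrium; sensitivity analysis

## 1 Introduction

Simon (1955) proposed that people settle for alternatives that are good enough. In route choice, such a *satisficing* driver may keep a path that is slightly slower than the best one. Equilibria among satisficing drivers have been studied since Mahmassani and Chang (1987). They are not unique, and their total travel times can differ considerably (Lou et al., 2010).

Takalloo and Kwon (2020a) defined the *price of satisficing* (PoSat) as the worst total travel time among drivers with a relative threshold $\kappa$, divided by that of the perfectly rational user equilibrium (PRUE). Their method compares satisficing drivers with perfectly rational drivers who are $1+\kappa$ times as numerous. Under an additional condition on the two flows, it gives the bound $(1+\kappa)^{n+1}$ for polynomial travel times of degree $n$. They found this bound loose on test networks and called for network-specific bounds.

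Their method suggests a question. Scale all demands by $s$, and write the resulting PRUE total travel time as $s\,m(s)$. We call $m$ the *response curve*. It involves only perfectly rational drivers, and ordinary traffic assignment computes it. **What is the largest price of satisficing that is compatible with a given response curve?**

The main contribution of this paper is an answer for three classes of travel time functions. Let $K=1+\kappa$. The total travel time of satisficing drivers is at most

$$
K\inf_{s>K}\frac{\int_1^s m(u)\,du}{s-K}
\qquad\text{or}\qquad
K\inf_{s>K}\frac{(s-1)\,m(s)}{s-K},
$$

for separable nondecreasing functions and for monotone functions, respectively. For every continuous nondecreasing curve, each expression is the exact supremum over all networks of its class that have that curve (Theorems 2 and 3). For separable polynomials with nonnegative coefficients, Theorem 1 gives a third bound, which is optimal among bounds that depend continuously on the curve. The matching networks all have one origin-destination (OD) pair.

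We also find how much demand satisficing is worth under monotone travel times. The factor $1+\kappa$ used by Takalloo and Kwon is the midpoint of the exact range, whose endpoints are $K\pm\sqrt{\kappa K}$ (Corollary 2).

Bounds on the PoSat grew out of the price of anarchy of approximate equilibria (Roughgarden and Tardos, 2002; Christodoulou et al., 2011). Kleer and Schäfer (2017) bound it for one OD pair in terms of the number of nodes. Cheng and Jiang (2026) determine its exact worst case over all nonatomic congestion games with separable polynomials of degree $n$, which is $1+\sqrt{n\kappa}+O_n(\kappa)$ for small $\kappa$. Their value is the supremum of our polynomial bound over all curves. Our bound is therefore never weaker, and Section 5 shows that it can be much stronger.

The closest network-specific result is that of Li et al. (2026). From one approximate flow, they enclose the PRUE total travel time in an interval that is optimal among rules using only the convergence gap and an externality weight. For Bureau of Public Roads (BPR) functions of degree $n$, its relative half-width is about $\sqrt{nh\kappa}$, where $h$ is the share of delay in the total travel time. Our Corollary 1, which uses a single PRUE, has the same leading term. The full curve reduces that term by a factor of at least $\sqrt2$ when it is smooth and satisfies the assumptions of Corollary 3.

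The response to demand has itself been studied by Dafermos and Nagurney (1984), Englert et al. (2010), Takalloo and Kwon (2020b), and Cominetti et al. (2024). Lemmas 1 and 2 below use standard arguments from that literature. To our knowledge, the worst case for a given curve has not been considered.

Section 2 fixes the notation, and Section 3 relates arbitrary flows to the response curve. Section 4 proves the bounds and constructs the matching networks. Section 5 gives examples, and Section 6 concludes.

## 2 Notation and Definitions

### 2.1 Flows and Travel Time Functions

An *instance* consists of a finite directed graph with arc set $\mathcal A$, OD pairs $w$ with demands $Q_w>0$ and path sets $\mathcal P_w$, and a continuous travel time function $t:\mathbb R_+^{\mathcal A}\to\mathbb R_+^{\mathcal A}$. Parallel arcs are allowed. Let $V$ be the set of arc flows induced by path flows that meet the demands. For a *demand level* $s\ge0$, let $V_s=sV$.

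Let $c_p(v)=\sum_{a\in p}t_a(v)$ be the travel time of path $p$. We write

$$
Z(v)=t(v)^\top v,\qquad L(v)=\sum_w Q_w\min_{p\in\mathcal P_w}c_p(v)
$$

for the total travel time and the shortest-path travel time. The weights in $L$ are always the original demands, so

$$
t(v)^\top u\ge sL(v)\qquad\text{for all } v\ge0,\ u\in V_s. \tag{1}
$$

We consider three classes of instances, $\Omega_n\subset\Omega_{\rm sep}\subset\Omega_{\rm mon}$.

- In $\Omega_n$, where $n\ge1$, we have $t_a(v)=\sum_{d=0}^n b_{ad}v_a^d$ with all $b_{ad}\ge0$.
- In $\Omega_{\rm sep}$, each $t_a$ is a nondecreasing function of $v_a$ alone.
- In $\Omega_{\rm mon}$, we have $(t(v)-t(v'))^\top(v-v')\ge0$ for all $v,v'\ge0$. No symmetry is assumed.

### 2.2 User Equilibria and the Price of Satisficing

Throughout, $\kappa>0$ and $K=1+\kappa$.

**Definition 1 (User Equilibria).** A path flow is a *PRUE* if every used path is a shortest path of its OD pair. It is a *multiplicative satisficing user equilibrium* ($\kappa$-MSatUE) if every used path takes at most $K$ times as long as a shortest path of its OD pair.

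A PRUE exists at every level, and $y\in V_s$ is a PRUE flow exactly when $Z(y)=sL(y)$. Satisficing equilibria are always taken at level 1. The arc flow $v^\kappa$ of a $\kappa$-MSatUE satisfies

$$
Z(v^\kappa)\le KL(v^\kappa). \tag{2}
$$

Let $W_\kappa$ be the supremum of $Z(v^\kappa)$ over all $\kappa$-MSatUE flows. Then $\mathsf{PoSat}_\kappa$ is $W_\kappa$ divided by the PRUE total travel time at level 1, which we assume is positive.

## 3 User Equilibrium with Scaled Travel Demands

**Definition 2 (Response Curve).** Choose a PRUE flow $y(s)\in V_s$ for each $s\ge0$. The *response curve* is $m(s)=L(y(s))$.

Thus $Z(y(s))=s\,m(s)$ and $\mathsf{PoSat}_\kappa=W_\kappa/m(1)$. In $\Omega_{\rm mon}$ the curve may depend on the choice of $y(s)$, and our bounds hold for every choice.

**Lemma 1.** *In $\Omega_{\rm mon}$, for all $s,s'\ge0$ and $v\in V_s$,*

$$
Z(v)\ge s'L(v)+(s-s')\,m(s'). \tag{3}
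$$

*In particular, $m$ is nondecreasing.*

*Proof of Lemma 1.* Let $y=y(s')$. Monotonicity and (1) give

$$
Z(v)+s'm(s')\ge t(v)^\top y+t(y)^\top v\ge s'L(v)+s\,m(s').
$$

For $v=y(s)$, this reads $(s-s')(m(s)-m(s'))\ge0$. ∎

In the separable case, let $\Phi(v)=\sum_a\int_0^{v_a}t_a(u)\,du$ be the potential of Beckmann et al. (1956). The flow $y(s)$ minimizes it over $V_s$.

**Lemma 2.** *In $\Omega_{\rm sep}$, the response curve is unique and continuous, and $\Phi(y(s))=\int_0^s m$. For all $v\in V$ and $s\ge0$,*

$$
Z(v)\ge sL(v)-\int_1^s m. \tag{4}
$$

*Proof of Lemma 2.* Two PRUE flows $y,y'$ at the same level satisfy $(t(y)-t(y'))^\top(y-y')\le0$ by (1). The term of each arc is nonnegative, so $t(y)=t(y')$. Hence $m$ is unique. It is continuous because a limit of PRUE flows is a PRUE flow.

For any $v\ge0$, convexity and (1) give

$$
\Phi(y(s))-\Phi(v)\ge t(v)^\top(y(s)-v)\ge sL(v)-Z(v).
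$$

For $v=y(s')$, the right-hand side is $(s-s')m(s')$. Exchanging $s$ and $s'$ shows that $\Phi(y(s))$ has derivative $m(s)$. For $v\in V$, we use $\Phi(v)\ge\Phi(y(1))$ to obtain (4). ∎

In the language of convex analysis, (3) and (4) bound $Z$ from below by the Fitzpatrick (1988) function and by the Fenchel–Young function of $m$, respectively.

Polynomials satisfy a further inequality. In $\Omega_n$, define

$$
H(v)=\frac{n+1}{n}\big(Z(v)-\Phi(v)\big)=\sum_{a,d}\theta_d\,b_{ad}v_a^{d+1},
\qquad \theta_d=\frac{(n+1)d}{n(d+1)}\in[0,1],
$$

and $R(v)=H(v)^{1/(n+1)}$. For BPR functions $t_a=b_{a0}+b_{an}v_a^n$, the quantity $H$ is the total congestion delay.

**Lemma 3.** *In $\Omega_n$, for all $u,v\ge0$,*

$$
t(u)^\top v\le Z(v)-H(v)+R(u)^nR(v). \tag{5}
$$

*Proof of Lemma 3.* The weighted arithmetic-geometric mean inequality gives

$$
u_a^dv_a\le(1-\theta_d)\,v_a^{d+1}+\theta_d\,\big(u_a^{d+1}\big)^{\frac n{n+1}}\big(v_a^{d+1}\big)^{\frac1{n+1}}.
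$$

Multiply by $b_{ad}$ and sum over $a$ and $d$. The first terms sum to $Z(v)-H(v)$. By Hölder's inequality with weights $\theta_db_{ad}$, the second terms sum to at most $R(u)^nR(v)$. ∎

By a *curve* we mean a continuous nondecreasing function $m:[0,\infty)\to[0,\infty)$ with $m(1)>0$. For a curve $m$, define

$$
\rho(s)=\Big[\frac{n+1}{n}\Big(s\,m(s)-\int_0^s m\Big)\Big]^{\frac1{n+1}},\qquad
\alpha(s)=\frac{\rho(s)}s,\qquad
\beta(s)=m(s)-\alpha(s)\rho(s)^n,
$$

where $\alpha$ and $\beta$ are defined for $s>0$. We call $m$ *$n$-admissible* if $\alpha$ is nonincreasing.

**Lemma 4.** *A curve is $n$-admissible if and only if*

$$
m(s')\le\beta(s)+\alpha(s)\rho(s')^n\qquad\text{for all } s>0,\ s'\ge0. \tag{6}
$$

*The response curve of every instance in $\Omega_n$ is $n$-admissible, and $R(y(s))=\rho(s)$.*

*Proof of Lemma 4.* Since $\frac n{n+1}\rho(s)^{n+1}=\int_0^s u\,dm(u)$, the function $\rho$ is nondecreasing and

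$$
dm=\alpha\,d(\rho^n)\quad\text{on }(0,\infty). \tag{7}
$$

If $\alpha$ is nonincreasing, integrating (7) from $s$ to $s'$ gives $m(s')-m(s)\le\alpha(s)(\rho(s')^n-\rho(s)^n)$, which is (6). The case $s'=0$ follows by continuity.

Conversely, let $0<s<s'$. Adding (6) for the two orders of $s$ and $s'$ gives $(\alpha(s)-\alpha(s'))(\rho(s')^n-\rho(s)^n)\ge0$. So $\alpha(s)\ge\alpha(s')$ if $\rho(s')>\rho(s)$, and the same is clear if $\rho(s')=\rho(s)$.

In $\Omega_n$, Lemma 2 gives $R(y(s))=\rho(s)$. Then (1) and (5), with $u=y(s')$ and $v=y(s)$, give (6). ∎

## 4 Bounding the Price of Satisficing from the Response Curve

### 4.1 Cases with Separable, Polynomial Arc Travel Time Functions

For an $n$-admissible curve and $r\ge0$, let

$$
\phi(r)=\sup_{s\ge0}\{m(s)-\rho(s)^nr\},\qquad
\psi(r)=\inf_{s>0}\{\beta(s)+\alpha(s)r^n\}.
$$

By (6), we have $\phi(\alpha(s))=\beta(s)$ and $\psi(\rho(s))=m(s)$ for $s>0$. Both $\phi$ and $\beta$ are at least $m(0)\ge0$, and $\psi$ is nondecreasing.

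Let $r_\kappa$ be the largest $r$ such that

$$
r^{n+1}+\phi(r)\le K\psi(r), \tag{8}
$$

and define $U_n(m)=K\psi(r_\kappa)$. A largest $r$ exists. The solutions of (8) include $\rho(1)$, form a closed set by semicontinuity, and are bounded because $\psi(r)\le\beta(1)+\alpha(1)r^n$.

**Theorem 1.**

*(i) Every instance in $\Omega_n$ with response curve $m$ satisfies $W_\kappa\le U_n(m)$.*

*(ii) Let $m$ be an $n$-admissible curve and $\varepsilon>0$. There is an instance in $\Omega_n$ with one OD pair whose response curve is within $\varepsilon$ of $m$ on $[0,1/\varepsilon]$ and for which $W_\kappa\ge U_n(m)$.*

Consequently, no valid bound that is continuous under locally uniform convergence of curves is smaller than $U_n$ at any $n$-admissible curve.

*Proof of Theorem 1.* (i) Let $v=v^\kappa$ and $r=R(v)$. We apply (1) and (5) to $v$ and $y(s)$ in both orders:

$$
m(s)\le t(y(s))^\top v\le Z(v)-r^{n+1}+\rho(s)^nr,
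$$

$$
sL(v)\le t(v)^\top y(s)\le s\big(\beta(s)+\alpha(s)r^n\big).
$$

Hence $Z(v)\ge r^{n+1}+\phi(r)$ and $L(v)\le\psi(r)$. By (2), $r$ satisfies (8). Therefore $r\le r_\kappa$ and $Z(v)\le K\psi(r_\kappa)$.

(ii) As in the circular network of Christodoulou et al. (2011), routes will differ in how many identical congestible arcs they use. We provide one route type for each sampled demand level, and one more for the satisficing drivers.

*Step 1: route types.* Write $U=U_n(m)$. Choose a grid $s_i=i\delta$, $0\le i\le I$, with $s_{I-2}\ge1/\varepsilon$ and $m(s_{i+2})-m(s_i)\le\varepsilon/4$ for all $i\le I-2$. Set

$$
(\alpha_0,\beta_0)=(r_\kappa,\ U-r_\kappa^{n+1}),\qquad
(\alpha_k,\beta_k)=(\alpha(s_k),\beta(s_k))\quad(1\le k\le I).
$$

By (8), $\beta_0\ge\phi(r_\kappa)$. Together with (6) and the definition of $\psi$, this gives, for all $0\le k\le I$ and $s\ge0$,

$$
\beta_k+\alpha_k\rho(s)^n\ge m(s),\qquad \beta_k+\alpha_kr_\kappa^n\ge U/K. \tag{9}
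$$

In particular, $\beta_k\ge m(0)\ge0$.

*Step 2: the network.* For integers $D\to\infty$, choose positive integers $\ell_k$ such that $\tilde\alpha_k=D/\ell_k\to\alpha_k$. Let $\ell=\max_k\ell_k$ and $J=D\ell_0\cdots\ell_I$, so that $\ell/J\le1/D$. The network has unit demand and the following arcs.

- There are node-disjoint arcs $e_1,\dots,e_J$. Each takes time $\frac DJ(Dx)^n$ at flow $x$.
- For each $k$ and each $j\le J-\ell_k$, a *bypass of type $k$* joins the head of $e_j$ to the tail of $e_{j+\ell_k}$. It takes constant time $\beta_k\ell_k/J$.
- Zero-time arcs join the origin to the tails of $e_1,\dots,e_\ell$, and the heads of $e_{J-\ell+1},\dots,e_J$ to the destination.

We mark the quantities of this network with a tilde.

Let $u^{k,s}$ split demand $s$ equally among the $\ell_k$ paths that traverse $e_j,e_{j+\ell_k},\dots,e_{j+J-\ell_k}$ by bypasses of type $k$, where $1\le j\le\ell_k$. Every arc $e_j$ then carries $s/\ell_k$ and takes time $Dp/J$, where $p=(s\tilde\alpha_k)^n$. Every used path takes time

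$$
\tilde\alpha_kp+\beta_k(1-\ell_k/J). \tag{10}
$$

Now consider an arbitrary path under this flow. An arc $e_j$ followed by a bypass of type $k'$ advances the index by $\ell_{k'}$ and takes time $(\ell_{k'}/J)(\beta_{k'}+\tilde\alpha_{k'}p)$. The advances along the path sum to at least $J-2\ell$. Hence

$$
\tilde L(u^{k,s})\ge(1-2/D)\min_{k'}\{\beta_{k'}+\tilde\alpha_{k'}p\}. \tag{11}
$$

*Step 3: its response curve.* For $u=u^{i,s_i}$ with $i\ge1$, we have $p\to\rho(s_i)^n$. By (9)–(11), $\tilde Z(u)\to s_im(s_i)$ and $\liminf\tilde L(u)\ge m(s_i)$. Applying (3) to $u$ gives

$$
\limsup\tilde m(s')\le m(s_i)\ \text{ for } s'<s_i,\qquad
\liminf\tilde m(s')\ge m(s_i)\ \text{ for } s'>s_i.
$$

Also, (11) with $s=0$ gives $\liminf\tilde m(0)\ge m(0)$. So for large $D$, with $s_{-1}=0$,

$$
m(s_{i-1})-\varepsilon/4\le\tilde m(s_i)\le m(s_{i+1})+\varepsilon/4\qquad(0\le i<I).
$$

Both curves are nondecreasing, so $|\tilde m-m|\le\varepsilon/2$ on $[0,1/\varepsilon]$.

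*Step 4: a satisficing flow.* Add an arc of constant time $\varepsilon/2$ in series with the whole network. The response curve stays within $\varepsilon$ of $m$ on $[0,1/\varepsilon]$.

Under $u^{0,1}$ we have $p\to r_\kappa^n$. By (9)–(11), the time of the used paths tends to $U+\varepsilon/2$, and every path takes at least $U/K+\varepsilon/2-o(1)$. Since $K>1$, for large $D$ this flow is a $\kappa$-MSatUE with total travel time at least $U$. ∎

Theorem 1 shows that the supremum of $U_n(m)/m(1)$ over $n$-admissible curves is the worst PoSat in $\Omega_n$. The proof of part (i) applies to nonatomic congestion games as well. This supremum is therefore the value found by Cheng and Jiang (2026).

A simpler bound needs only the PRUE at the original demand.

**Corollary 1.** *For an instance in $\Omega_n$, suppose that the delay share $h=H(y(1))/Z(y(1))$ is positive. Let $x$ be the largest number such that*

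$$
hx^{n+1}+\max\{0,1-hx\}\le K(1-h+hx^n). \tag{12}
$$

*Then $\mathsf{PoSat}_\kappa\le K(1-h+hx^n)$. For every $h\in(0,1]$, there are instances in $\Omega_n$ with one OD pair whose delay shares tend to $h$ and whose PoSat is, in the limit, at least this value.*

*Proof of Corollary 1.* Normalize $m(1)=1$, so that $\rho(1)^{n+1}=h$. For $r=x\rho(1)$, taking $s=0$ and $s=1$ in the definitions gives

$$
\phi(r)\ge\max\{0,1-hx\},\qquad \psi(r)\le1-h+hx^n. \tag{13}
$$

The bound follows from Theorem 1(i).

For the converse, let $m(s)$ equal $(s/h)^n$ on $[0,h]$, $1$ on $[h,1]$, and $1-h+hs^n$ on $[1,\infty)$. On these intervals, $\rho(s)^{n+1}$ equals $s^{n+1}/h^n$, $h$, and $hs^{n+1}$, respectively. So $m$ is $n$-admissible, and substitution shows that (13) holds with equality for $x\ge1$. Now apply Theorem 1(ii). The delay share equals $\rho(1)^{n+1}/m(1)$, which is continuous in the curve. ∎

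### 4.2 Cases with Separable Arc Travel Time Functions

Without a restriction on the degree, we can match every curve exactly. Define

$$
U_{\rm sep}(m)=K\inf_{s>K}\frac{\int_1^s m}{s-K}.
$$

**Theorem 2.** *For every curve $m$, the supremum of $W_\kappa$ over all instances in $\Omega_{\rm sep}$ with response curve $m$ equals $U_{\rm sep}(m)$. The supremum is the same over instances with one OD pair.*

*Proof of Theorem 2.* By (2) and (4), $(s-K)Z(v^\kappa)\le K\int_1^s m$. This is the upper bound.

For the converse, let $\mu^*=U_{\rm sep}(m)/K$. Then $m(1)\le\mu^*\le\sup m$. If $\mu^*=m(1)$, take $\mu=m(1)$ and $g=1$. Otherwise take any $\mu\in(m(1),\mu^*)$ and $g>1$ with $m(g)=\mu$. In either case,

$$
\int_1^g(\mu-m)<\kappa\mu. \tag{14}
$$

For $g\le K$ this follows from $m(1)>0$. For $g>K$ it follows from $(g-K)\mu<\int_1^g m$.

*The network.* Fix an integer $N\ge\max\{2,g\}$ and a partition $1=s_0<\dots<s_I=g$. Let $\Delta_i=m(s_i)-m(s_{i-1})$, and split the curve into the continuous nondecreasing pieces

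$$
m_0=\min\{m,m(1)\}+(m-\mu)^+,\qquad m_i=\min\{(m-m(s_{i-1}))^+,\Delta_i\}\quad(1\le i\le I).
$$

These pieces sum to $m$. The network has unit demand and consists of the following stages in series.

- Stage 0 is one arc with travel time function $m_0$.
- Stage $i$, for $1\le i\le I$, has $N$ node-disjoint *main arcs*, each taking time $m_i(Nx)$ at flow $x$. Zero-time arcs join the stage entry to every tail, every head to the stage exit, and the head of each main arc to the tail of the next one. For $N=2$ this is the Braess network.
- The last stage has two parallel arcs with constant times $0$ and $c$, where $c\ge0$ is chosen below.

At level $s$, an equal split over the $N$ paths of stage $i$ that use one main arc is a PRUE of that stage, with time $m_i(s)$. So the response curve is exactly $m$.

*A satisficing flow.* At level 1, send the share $\lambda_i=(s_i-1)/(N-1)$ through all main arcs of stage $i$. Split the rest equally over the paths with one main arc. Each main arc then carries $s_i/N$ and takes time $\Delta_i$.

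A shortest path of the network takes time $m(1)+\sum_i\Delta_i=\mu$. The mean time accumulated before the last stage is $m(1)+\sum_is_i\Delta_i$. As the partition is refined, this mean tends to

$$
m(1)+\int_1^g s\,dm(s)=\mu+\int_1^g(\mu-m),
$$

which is less than $K\mu$ by (14).

To form paths, give the long route of stage $i$ to the share $\lambda_i$ of drivers with the smallest accumulated times. Let $\tau=(N-1)\max_i\Delta_i$. By induction over the stages, any two accumulated times differ by at most $\tau$. Indeed, a driver who receives the extra time $(N-1)\Delta_i\le\tau$ had accumulated no more than a driver who does not.

Refining the partition makes $\tau\to0$, so all accumulated times eventually fall below $K\mu$. Choose $c$ to raise the largest one to $K\mu$, and send everyone over the arc with time $c$. The result is a $\kappa$-MSatUE with total travel time at least $K\mu-\tau$. Let $\tau\to0$ and then $\mu\to\mu^*$. ∎

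### 4.3 General Cases with Monotone, Asymmetric Arc Travel Time Functions

In the general case, the area under the curve is replaced by the enclosing rectangle. Define

$$
U_{\rm mon}(m)=K\inf_{s>K}\frac{(s-1)\,m(s)}{s-K}.
$$

**Theorem 3.** *Every instance in $\Omega_{\rm mon}$ with response curve $m$ satisfies $W_\kappa\le U_{\rm mon}(m)$. For every continuous nondecreasing $m\ge0$ with $m(1)>0$, equality holds for an instance in $\Omega_{\rm mon}$ with two parallel arcs whose unique response curve is $m$.*

*Proof of Theorem 3.* By (2) and (3),

$$
(s-K)\,Z(v^\kappa)\le K(s-1)\,m(s)\qquad\text{for all } s\ge0. \tag{15}
$$

This gives the upper bound.

For the converse, let $\mu=U_{\rm mon}(m)/K$, so that $m(1)\le\mu\le\sup m$. Put $\omega(s)=\min\{m(s),\mu\}-\mu$ and $\omega(\infty)=0$. The function $\omega$ is continuous and nondecreasing on $[0,\infty]$, with values in $[-\mu,0]$. Moreover,

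$$
K\mu+s\,\omega(s)\ge\mu+\omega(s)\ge0\qquad(0\le s<\infty). \tag{16}
$$

The first inequality says that $\kappa\mu+(s-1)\omega(s)\ge0$. This is clear if $s\le K$ or $\omega(s)=0$. Otherwise it reads $(s-K)\mu\le(s-1)m(s)$, which holds by the definition of $\mu$.

Take two parallel arcs and unit demand. For a flow $v=(v_1,v_2)$, write $p=1-v_1$, $q=v_2$, and $e=(m(v_1+v_2)-\mu)^+$. Let $\sigma=q/p$ if $p>0$, and $\sigma=\infty$ otherwise. Define

$$
t_1(v)=K\mu+q\,\omega(\sigma)+e,\qquad t_2(v)=\mu+p\,\omega(\sigma)+e.
$$

*Continuity.* As a map into $[0,\infty]$, $\sigma$ is continuous except at $p=q=0$. At that point the bounded factor $\omega(\sigma)$ is multiplied by a vanishing one.

*Nonnegativity.* If $p\le0$, then $\omega(\sigma)=0$. If $0<p\le1$, then $p\,\omega(\sigma)\ge-\mu$, and $q\,\omega(\sigma)\ge\sigma\omega(\sigma)\ge-K\mu$ by (16).

*Monotonicity.* Expanding gives

$$
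(t(v)-t(v'))^\top(v-v')=(\omega(\sigma)-\omega(\sigma'))(qp'-pq')+(e-e')(v_1+v_2-v_1'-v_2').
$$

The last term is nonnegative. The first term is nonnegative in each of three cases.

- If $p,p'>0$, then $qp'-pq'$ has the sign of $\sigma-\sigma'$.
- If $p\le0<p'$, then both factors are nonnegative. The opposite case is symmetric.
- If $p,p'\le0$, then the first factor vanishes.

*Equilibria.* At $v=(0,s)$, we have $t_2=m(s)$, and $t_1\ge t_2$ by (16). So $m$ is a response curve. By Lemma 1, the value of $L$ at any other PRUE of level $s>0$ lies between $m(s')$ and $m(s'')$ whenever $s'<s<s''$. By continuity it equals $m(s)$.

At $v=(1,0)$, we have $t=(K\mu,\mu)$. This flow is a $\kappa$-MSatUE with total travel time $U_{\rm mon}(m)$. ∎

### 4.4 Equivalent Travel Demands

We can now say which changes of demand bracket the effect of satisficing. Let

$$
s_\pm=1+\kappa\pm\sqrt{\kappa(1+\kappa)}
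$$

be the roots of $s^2-2Ks+K=0$. They satisfy $s_-<1<K<s_+$.

**Corollary 2.** *In $\Omega_{\rm mon}$, every $\kappa$-MSatUE satisfies*

$$
Z(y(s_-))\le Z(v^\kappa)\le Z(y(s_+)).
$$

*The factor $s_+$ cannot be decreased and the factor $s_-$ cannot be increased, even for instances in $\Omega_{\rm sep}$ with one OD pair.*

*Proof of Corollary 2.* At either root, $K(s-1)=s(s-K)$. So (15) becomes $(s-K)\big(Z(v^\kappa)-s\,m(s)\big)\le0$, which gives both inequalities. Since $s\,m(s)$ is nondecreasing, it suffices to prove sharpness for $s$ close to each root.

Let $K<s<s_+$, and consider the curve $m(u)=1+\Lambda(u-s)^+$. As $\Lambda\to\infty$, $U_{\rm sep}(m)$ tends to $K(s-1)/(s-K)$, which exceeds $s=s\,m(s)$. Theorem 2 then gives an instance with $W_\kappa>Z(y(s))$.

Let $s_-<s<1$. We use a chain of Pigou networks, as in Cheng and Jiang (2026, Example 1.2). Choose a rational $q=j/N\in(s_-,s)$ and let $\mu=(1-q)/(K-q)$. Take unit demand and $N$ stages in series, each with two parallel arcs. The first arc takes time 1. The second has a continuous nondecreasing time that equals $\mu$ on $[0,q]$ and 1 on $[s,\infty)$. Then $Z(y(s))=Ns$.

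At level 1, split the demand equally among the $N$ paths that use the second arc in exactly $j$ cyclically consecutive stages. Every second arc carries $q$. Used paths take time $N(q\mu+1-q)=NK\mu$, and shortest paths take time $N\mu$. This is a $\kappa$-MSatUE, and $NK\mu<Nq<Ns$ because $q^2-2Kq+K<0$. ∎

For example, a threshold of 1% can act like about 11% more traffic or about 9% less. As $\kappa\to\infty$, $s_-$ tends to $1/2$, which is the factor in the bicriteria bound of Roughgarden and Tardos (2002).

### 4.5 Small Thresholds

For small $\kappa$, the leading terms of the bounds depend only on the slopes of the curve at level 1 and on the delay share. The proof is in the appendix.

**Corollary 3.** *Let $m$ be a curve with $m(1)=1$. Suppose that it is continuously differentiable on $[1-\delta,1]$ and on $[1,1+\delta]$ for some $\delta>0$, with left slope $\eta_-$ and right slope $\eta_+>0$ at 1. As $\kappa\to0$,*

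$$
U_{\rm mon}(m)=1+2\sqrt{\eta_+\kappa}+o(\sqrt\kappa),\qquad
U_{\rm sep}(m)=1+\sqrt{2\eta_+\kappa}+o(\sqrt\kappa).
$$

*If $m$ is also $n$-admissible and $\eta_-<nh$, where $h=\rho(1)^{n+1}$, then*

$$
U_n(m)=1+\sqrt{c\kappa}+o(\sqrt\kappa),\qquad
c=2\Big(\frac1{\eta_+}+\frac1{nh-\eta_-}\Big)^{-1}.
$$

For a given curve, asymmetry thus multiplies the leading term of the worst case by exactly $\sqrt2$. In the polynomial case, equal slopes $\eta_-=\eta_+=\eta$ give $c=2\eta(1-\eta/(nh))\le nh/2$. Under these assumptions, a larger coefficient requires a kink at the original demand.

## 5 Illustrative Examples and Numerical Bounds

First consider the curve $m(s)=s$. Direct computation gives

$$
U_1=K^2,\qquad U_{\rm sep}=K\big(K+\sqrt{K^2-1}\big),\qquad U_{\rm mon}=K\big(\sqrt K+\sqrt\kappa\big)^2.
$$

The three classes therefore have different worst cases for the same curve.

Next consider a curve of BPR shape, $m(s)=1-h+hs^n$ with $0<h\le1$. Here $\alpha$ and $\beta$ are constant, and $U_n=K\mu$ with $\mu=1-h+hx^n$, where $x\ge K$ solves $hx^n(x-1)=\kappa\mu$. Then

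$$
\mu-1=\kappa\mu\sum_{d=1}^n x^{-d}\le\mu(1-K^{-n}),
$$

so $U_n\le(1+\kappa)^{n+1}$. The bound of Takalloo and Kwon (2020a) thus holds, for all $\kappa$ and with no further condition, for every instance in $\Omega_n$ whose response curve has this shape. This includes all networks with $t_a=b_av_a^n$, which their Theorem 1 treats for a subclass of the satisficing equilibria.

Table 1 evaluates two of our bounds by solving the scalar equations above. By the entry at $h=0.8$, any bound that uses only the degree is at least about 2.10. A single PRUE with a delay share of 10% lowers the guarantee to 1.44.

**Table 1.** Bounds on the PoSat for $n=4$ and $\kappa=0.1$, rounded to two decimals.

| Delay share $h$ | 0.02 | 0.1 | 0.3 | 0.5 | 0.8 | 1 |
|---|---|---|---|---|---|---|
| Corollary 1, using only $h$ | 1.27 | 1.44 | 1.68 | 1.87 | 2.10 | 1.61 |
| Theorem 1, with $m(s)=1-h+hs^4$ | 1.26 | 1.37 | 1.48 | 1.53 | 1.59 | 1.61 |

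## 6 Concluding Remarks

The way perfectly rational drivers respond to demand limits the harm that satisficing drivers can do. We have determined this limit for three classes of travel time functions.

The bounds are optimal for a curve, and an individual network can be far below them. A single arc with travel time function $m$ has response curve $m$ and a PoSat of 1. The networks that match the separable bounds are also large, so knowledge of the network size may give smaller bounds.

Two questions remain open. In the polynomial case, our networks reproduce the curve only approximately, and we do not know when it can be matched exactly. It is also natural to ask how much is gained by scaling the demands of different OD pairs separately.

## Appendix: Proof of Corollary 3

*The first two expansions.* With $z=s-1$, both bounds have the form

$$
K\inf_{z>\kappa}\frac z{z-\kappa}\,(1+\gamma(z)),
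$$

where $\gamma$ is nondecreasing and $\gamma(z)=bz+o(z)$. The slope is $b=\eta_+$ for $U_{\rm mon}$ and $b=\eta_+/2$ for $U_{\rm sep}$.

The choice $z=\sqrt{\kappa/b}$ gives the value $1+2\sqrt{b\kappa}+o(\sqrt\kappa)$. Conversely, the expression is at least $1+\kappa/z+\gamma(z)$. For any $b'\in(0,b)$, this is at least $1+2\sqrt{b'\kappa}$ on some fixed interval $(0,z_0]$, and at least $1+\gamma(z_0)>1$ beyond it.

*The polynomial expansion.* Inequality (12) implies $h(x^n-1)(x-1)\le\kappa(1-h+hx^n)$. Hence $r_\kappa\to\rho(1)$ as $\kappa\to0$.

Write $r=\rho(1)(1+z)$ with $z\downarrow0$, and let $\xi=nhz$. The one-sided logarithmic derivatives of $\rho$ at 1 are $\eta_\pm/(nh)$. So there are levels $a<1<g$ with $\alpha(a)=r=\rho(g)$ and

$$
1-a\sim\frac{\xi}{nh-\eta_-},\qquad g-1\sim\frac{\xi}{\eta_+}.
$$

Then $\psi(r)=m(g)=1+\xi+o(\xi)$ and $\phi(r)=m(a)-r\rho(a)^n$. By (7),

$$
r^{n+1}+\phi(r)-\psi(r)=\int_a^g\Big(\frac r{\alpha(s)}-1\Big)m'(s)\,ds.
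$$

The factor in parentheses equals $0$, $z$, and $g-1$ at $s=a$, $1$, and $g$, respectively. It is continuously differentiable on each side of 1. By the trapezoid rule, the integral equals

$$
\tfrac12\eta_-z(1-a)+\tfrac12\eta_+(z+g-1)(g-1)+o(\xi^2)=\frac{\xi^2}{c}+o(\xi^2).
$$

By continuity and maximality, (8) holds with equality at $r_\kappa$. So at $r_\kappa$ the integral equals $\kappa\psi(r_\kappa)\sim\kappa$. Thus $\xi\sim\sqrt{c\kappa}$, and $U_n=K\psi(r_\kappa)=1+\sqrt{c\kappa}+o(\sqrt\kappa)$. ∎
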